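# The Price of Hidden Curvature in Online Convex Optimization with Two-Point Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with two-point bandit feedback when the losses are strongly convex only part of the time. Ye (2026) proved an $O(d\log T)$ high-probability regret bound against an adaptive adversary, assuming that every loss is $\mu$-strongly convex. We determine how far this assumption can be weakened in the same protocol. Suppose that the strong convexity moduli lie in $[0,\mu]$, average at least $\rho\mu$ over every initial segment, and are hidden from the learner. Were they revealed, the minimax regret would be of order $(dG^2/\rho\mu)\log T$. We prove that, for large $T$, it is instead
$$
\frac{G^2}{\mu}\left(\Theta\!\left(\frac d\rho\right)+\rho^{-\frac{1+o(1)}{2\rho}}\right)\log T,
$$
where $o(1)$ refers to $\rho\to0$. The superexponential lower bound already holds in one dimension, for quadratic losses and expected regret against a fixed comparator. The upper bound holds with high probability against the hindsight minimizer. Logarithmic regret therefore survives for every fixed $\rho>0$. At $\rho=c\log\log T/\log T$, however, the minimax regret is $T^{\min\{1,1/c\}/2+o(1)}$, whereas revealed moduli would give $O(\log^2T)$.

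## 1 Introduction

In online convex optimization, a learner repeatedly selects a point of a convex set $\mathcal K\subset\mathbb R^d$ and an adversary responds with a convex loss. With two-point feedback, the learner announces $x_t$, the adversary chooses $\ell_t$, and the learner sees only the values $\ell_t(x_t\pm\alpha u_t)$. For $G$-Lipschitz, $\mu$-strongly convex losses, Ye (2026) showed that projected gradient descent has regret $O((dG^2/\mu)\log T)$ with high probability against each fixed comparator. That proof uses the curvature of every round twice: half pays for decreasing the step size, and half absorbs the noise of the gradient estimator.

Earlier guarantees need much less curvature. If $\ell_t$ has strong convexity modulus $\mu_t$, the bounds of Bartlett, Hazan, and Rakhlin (2007) and the expected two-point bound of Agarwal, Dekel, and Xiao (2010) depend only on the partial sums of the $\mu_t$. They are logarithmic whenever
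$$
0\le\mu_t\le\mu,\qquad \mu_1+\dots+\mu_t\ge\rho\mu t\quad\text{for all }t. \tag{1}
$$
For example, it suffices that a fraction $\rho$ of each initial segment be $\mu$-strongly convex and the remaining losses be linear. But these algorithms must be told the moduli, and two symmetric evaluations cannot measure them. This raises the question of whether logarithmic regret is possible under (1) alone, and at what cost. We show that it is always possible, and that the cost is governed by
$$
P_\rho:=\rho^{-1/(2\rho)}.
$$

**Our contributions.**

1. We prove that every learner in this protocol has regret at least $(G^2/\mu)P_\rho^{1-o(1)}\log T$ for large $T$. Exact gradients do not help.
2. We give a learner whose regret against the hindsight minimizer is $O\big((G^2/\mu)(d/\rho+P_\rho^{1+o(1)})\log(T/\delta)\big)$ with probability $1-\delta$. The term $d/\rho$ is also necessary. Thus the costs of bandit feedback and of hidden curvature add.
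3. We locate the breakdown of fast rates at $\rho\asymp\log\log T/\log T$ and find the exponent of $T$ throughout that range.

**Proof overview.** Both bounds come from one question. How long can a martingale remain uncertain about its final value if it must spend a fraction $\rho$ of every initial segment at that value? The martingale is the best forecast of the comparator. Curvature placed on a round with an exact forecast does not reduce the regret.

About $1/\rho$ possible final values can share the available time. A martingale that returns to the largest or smallest of them must stay there, so these two values eventually have to be abandoned. Each abandoned pair can extend the game by a factor of about $1/\rho$, which gives the duration $P_\rho$.

For the lower bound we construct such a martingale. For the upper bound we prove an inequality showing that no martingale does substantially better. We convert it into a deterministic inequality, which the learner enforces by a correction to each gradient step.

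**Related work.** The two-point model is due to Agarwal, Dekel, and Xiao (2010). Shamir (2017) showed that its estimator has second moment $O(dG^2)$. This gives $O(d\log T)$ expected regret for strongly convex losses; see also Yu, Yan, and Zhao (2026). Luo, Zhang, and Zhao (2022) treat varying curvature with one-point feedback, assuming that each $\mu_t$ is revealed.

The closest work on hidden moduli is by Kamijima and Ito (2024). With gradient feedback and $N$ rounds that lack curvature, they obtain regret $O(\log T+\sqrt{N\log T})$. Asgari (2026) gives a gradient-only guarantee that likewise charges for rounds of low curvature. When a constant fraction of the rounds is flat, such charges are of order at least $\sqrt T$. Kamijima and Ito also prove an $\Omega(\sqrt N)$ lower bound, but it holds with full information and so cannot apply under (1). We know of no earlier logarithmic upper bound under (1) with hidden moduli, and of no earlier lower bound that is superpolynomial in $1/\rho$.

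Our upper bound uses three existing ideas:

- the equivalence of martingale inequalities and deterministic inequalities (Beiglböck and Nutz, 2014; Rakhlin and Sridharan, 2017);
- the fixed-point step of defensive forecasting (Vovk, Takemura, and Shafer, 2005);
- the auxiliary iterates of Nemirovski, Juditsky, Lan, and Shapiro (2009).

The secondary lower bound of order $d/\rho$ follows the information counting of Duchi, Jordan, Wainwright, and Wibisono (2015).

## 2 Notation and Preliminaries

### 2.1 Notation

Let $\|\cdot\|$ be the Euclidean norm, $\mathcal B$ its unit ball, and $\|x\|_A^2=x^\top Ax$. The domain is compact and convex, with $r\mathcal B\subseteq\mathcal K\subseteq D\mathcal B$. The letter $C$ denotes an absolute constant whose value may change. Intervals of rounds consist of integers.

In round $t$, the learner announces a point $x_t$ and a radius $\alpha_t>0$. The adversary, knowing these and the past, chooses $\ell_t$. Without seeing $\ell_t$, the learner then chooses a unit vector $u_t$ with $x_t\pm\alpha_tu_t\in\mathcal K$ and observes the loss at both points. This is the protocol of Ye (2026), with arbitrary randomized rules allowed for $x_t,\alpha_t,u_t$. The regret against $x$ is
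$$
R_T(x)=\sum_{t=1}^T\left[\frac{\ell_t(x_t+\alpha_tu_t)+\ell_t(x_t-\alpha_tu_t)}2-\ell_t(x)\right].
$$

Call a finite sequence $w_t\in[0,1]$ **$\rho$-dense** if $\sum_{s\le t}w_s\ge\rho t$ for every $t$.

**Assumption 1 (Hidden curvature).** Each $\ell_t$ is $G$-Lipschitz on $\mathcal K$. On every play of the game, there is a $\rho$-dense sequence $w$ such that each $\ell_t-\frac{\mu w_t}2\|\cdot\|^2$ is convex. The learner knows $G,\mu,\rho,T$, but not $w$.

This is a condition on the sum of the individual moduli. It is stronger than strong convexity of the cumulative loss.

The minimax regret is $\mathfrak R_T(\rho)=\inf\sup\mathbb E R_T(x)$. The infimum is over learners. The supremum is over deterministic $x\in\mathcal K$ and adversaries satisfying Assumption 1.

### 2.2 Preliminaries

For the upper bound, let $T\ge2$, $\alpha_t=\alpha=r/(2T)$ and $\mathcal X=(1-1/T)\mathcal K$. Draw $u_t$ uniformly from the unit sphere, and set
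$$
g_t=\frac{d}{2\alpha}\big(\ell_t(x_t+\alpha u_t)-\ell_t(x_t-\alpha u_t)\big)u_t,
\qquad
\hat\ell_t(x)=\mathbb E_{v}\,\ell_t(x+\alpha v),
$$
where $v$ is uniform in $\mathcal B$. Let $\mathcal F_{t-1}$ contain everything determined before $u_t$ is drawn, including $\ell_t$.

**Lemma 1 (Agarwal, Dekel, and Xiao, 2010; see Ye, 2026, Lemmas 1–4).** Suppose that all $x_t\in\mathcal X$. Then the queries are feasible. On $\mathcal X$, the function $\hat\ell_t$ is differentiable, $G$-Lipschitz and $\mu w_t$-strongly convex. Moreover, $\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla\hat\ell_t(x_t)$, and
$$
\max_{x\in\mathcal K}R_T(x)\le\max_{x\in\mathcal X}\sum_{t=1}^T\big(\hat\ell_t(x_t)-\hat\ell_t(x)\big)+3GD .
$$

## 3 Main Results

**Theorem 1 (Lower bounds).** Let $d\ge1$, $\mathcal K=D\mathcal B$ and $G\ge8\mu D$.

(a) There are absolute constants $\rho_0,C>0$ such that, for $\rho\le\rho_0$ and $T\ge P_\rho$,
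$$
\mathfrak R_T(\rho)\ge\frac{G^2}{\mu}\cdot\frac{P_\rho}{(\log(1/\rho))^{C/\rho}}\cdot\log\left(1+\frac{\mu D\sqrt T}{GP_\rho}\right).
$$

(b) For every $\rho\in(0,1]$ and every $T$,
$$
\mathfrak R_T(\rho)\ge\frac{dG^2}{8\pi^2\rho\mu}\log\left(1+\frac{4\rho^2\mu^2D^2T}{dG^2}\right).
$$

**Theorem 2 (Upper bound).** For every domain as in Section 2, every $\rho\in(0,1]$, $T\ge2$ and $\delta\in(0,1)$, there is a learner with the following guarantee. Against any adversary satisfying Assumption 1, with probability at least $1-\delta$,
$$
\max_{x\in\mathcal K}R_T(x)\le \frac{CG^2}{\mu}\left(\frac d\rho+C^{1/\rho}P_\rho\right)\log\frac{eT}\delta .
$$

Both $C^{1/\rho}$ and $(\log(1/\rho))^{C/\rho}$ are $P_\rho^{o(1)}$ as $\rho\to0$. The table compares leading terms, omitting $G$, $\mu$ and the domain parameters.

| Result | Curvature | Guarantee | Leading term |
|---|---|---|---|
| Agarwal–Dekel–Xiao, with Shamir's moment bound | (1), revealed | expectation, fixed comparator | $(d/\rho)\log T$ |
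| Ye | $\rho=1$ | high probability, fixed comparator | $d\log T$ |
| Ye | $\rho=1$ | high probability, hindsight | $d^2\log T$ |
| Theorem 2 | (1), hidden | high probability, hindsight | $(d/\rho+P_\rho^{1+o(1)})\log T$ |
| Theorem 1 (lower bound) | (1), hidden | expectation, fixed comparator | $(d/\rho+P_\rho^{1-o(1)})\log T$ |

**Corollary 3 (Minimax rates).** Let $\mathcal K=D\mathcal B$ and $G\ge8\mu D$.

(i) The lower and upper limits of $\mu\mathfrak R_T(\rho)/(G^2\log T)$ as $T\to\infty$ are both of order $d/\rho+P_\rho^{1+o(1)}$ as $\rho\to0$, uniformly in $d$.

(ii) Fix $d,G,\mu,D$ and $c>0$, and let $\rho_T=c\log\log T/\log T$. Then
$$
\mathfrak R_T(\rho_T)=T^{\frac12\min\{1,1/c\}+o(1)} .
$$

*Proof.* Since $R_T\le2GDT$, Theorem 2 with $\delta=1/T$ also bounds the expected regret. Together with Theorem 1, this gives (i).

For (ii), we have $P_{\rho_T}=T^{1/(2c)+o(1)}$. If $c\ge1$, the claim follows from the two theorems and $\log(1+z)\ge\frac12\min\{1,z\}$. If $c<1$, the lower bound follows from the case $c=1$, because $\mathfrak R_T$ is nonincreasing in $\rho$. The upper bound is then the $\tilde O(\sqrt T)$ guarantee of Agarwal, Dekel, and Xiao (2010) for convex losses. ∎

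**Remark (The standard method fails).** For every fixed $\rho<1$ and $c>0$, two-point gradient descent from $x_1=0$ with $\eta_t=c/(\mu t)$ has linear regret. Take $\mathcal K=[-D,D]$ and $m=\lfloor(1-\rho)T/2\rfloor$. Use the loss $\mu x^2/2$ for $T-2m$ rounds. Then use linear losses with slope $b_t=-b$ for $m$ rounds and $b_t=b$ for $m$ rounds. For a small constant $b>0$, no projection occurs. If $S_t$ denotes the partial sums of these slopes, summation by parts gives
$$
R_T(0)\ge\sum_t b_tx_t=\sum_t\eta_tb_tS_t\ge\tfrac12\sum_t(\eta_t-\eta_{t+1})S_t^2=\Omega(T).
$$

### 3.1 Detailed Proofs: The Lower Bound

We first turn a martingale into an adversary. The weights below may depend on the entire path of the martingale.

**Lemma 2.** Let $\mathcal K=D\mathcal B$ and $G\ge8\mu D$. Let $M_1,\dots,M_{T+1}=\theta$ be a martingale in $[-D,D]$ with filtration $(\mathcal G_t)$. Let $s_t\in[-1,1]$ be $\mathcal G_{t+1}$-measurable with $\mathbb E[s_t\mid\mathcal G_t]=0$, and let $w$ be a random $\rho$-dense sequence. Then
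$$
\mathfrak R_T(\rho)\ge\frac G2\,\mathbb E\sum_{t=1}^T s_t(M_{t+1}-M_t)-\mu\,\mathbb E\sum_{t=1}^Tw_t(M_t-\theta)^2 .
$$

*Proof.* Fix a unit vector $e$. The adversary samples $(M,s,w)$ before the game and plays
$$
\ell_t(x)=\langle v_t,x-x_t\rangle+\frac{\mu w_t}2\big(\|x-x_t\|^2-\alpha_t^2\big),
\qquad
v_t=\mu(x_t-M_te)-\frac G2s_te .
$$
The gradient has norm at most $4\mu D+G/2\le G$, so Assumption 1 holds.

The observed values are $\pm\alpha_t\langle v_t,u_t\rangle$, which do not involve $w_t$. Hence $x_t$ is $\mathcal G_t$-measurable once the learner's random seed is fixed. It follows that
$$
\mathbb E\langle v_t,x_t-\theta e\rangle=\mu\,\mathbb E\|x_t-M_te\|^2+\frac G2\,\mathbb E\,s_t(M_{t+1}-M_t).
$$
The two observed values average to zero, so the regret of round $t$ against $\theta e$ is
$$
-\ell_t(\theta e)\ge\langle v_t,x_t-\theta e\rangle-\mu\|x_t-M_te\|^2-\mu w_t(M_t-\theta)^2 .
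$$
Sum over $t$ and take expectations. Conditioning on a suitable value of $\theta$ makes the comparator deterministic. ∎

Next we build a martingale that sits exactly at its final value on a dense set of rounds, yet stays uncertain for a long time. In this subsection, let $q=\lceil\log(1/\rho)\rceil$ and let $k$ be the largest even integer with $k\rho(1+1/q)\le1$. Put $a=\lceil k/q\rceil$, let $\kappa$ be the largest power of two not exceeding $a/2$, and set
$$
m=\frac k2-a,\qquad L=10q\log_2\kappa,\qquad B=2\kappa^m,\qquad \Gamma=\frac{\kappa^m}{(2L)^{2m}} .
$$
As $\rho\to0$, we have $m=(1-O(1/q))/(2\rho)$, $\log\kappa=\log(1/\rho)-O(\log q)$ and $\log L=O(\log q)$. Also, $\kappa\le1/(\rho q)$ gives $B\le2P_\rho q^{-m}$. Hence, for $\rho\le\rho_0$,
$$
\kappa\ge2,\qquad 4\le qk\le B,\qquad 4qkB\le P_\rho,\qquad P_\rho\,q^{-C/\rho}\le\Gamma\le B. \tag{2}
$$

**Lemma 3.** Let $n$ be a positive multiple of $qk$. There is a martingale $0=N_1,\dots,N_{Bn+1}=\vartheta$ in $[-1,1]$, with variables $s_t$ as in Lemma 2, such that:

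(i) on every path, the sequence $w_t=\mathbf 1\{t\le n\text{ or }N_t=\vartheta\}$, $t\le Bn$, is $\rho$-dense;

(ii) $N_t=0$ for $t\le n$, and $\mathbb E\sum_ts_t(N_{t+1}-N_t)\ge\sqrt{\Gamma n}/8$.

*Proof.* **The schedule.** Let $t_i=n\kappa^i$. We define a deterministic sequence $\pi_t$ for $t\le t_m$, starting with $\pi_t=0$ for $t\le n$.

For $1\le i\le m$, stage $i$ consists of the rounds $(t_{i-1},t_i]$. Cut it into $\log_2\kappa$ intervals of the form $(t,2t]$. Cut each of these into $q$ equal *sweeps*, and each sweep into $k$ equal *slots*. During a sweep, $\pi$ visits in order
$$
-L^{-m},\ \dots,\ -L^{-i-1},\ -L^{-i},\ L^{-i},\ L^{-i-1},\ \dots,\ L^{-m},\ 0 .
$$
It spends $a$ slots at each of $\pm L^{-i}$, $2i$ slots at $0$, and one slot at each other point. This uses $2a+2i+2(m-i)=k$ slots. Including its first step from $0$, a sweep has total variation $4L^{-i}$.

**The martingale.** The process $N$ follows $\pi$ until it is stopped. Suppose that $t$ is in stage $i$, the process has not been stopped, and $\pi_t\ne\pi_{t-1}$. Then $N_t$ equals either $\pi_t$ or the barrier $-\operatorname{sign}(\pi_t-\pi_{t-1})L^{-(i-1)}$, with probabilities chosen to give mean $\pi_{t-1}$. If it jumps to the barrier, it is stopped there forever.

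This jump has probability at most $|\pi_t-\pi_{t-1}|/((L-1)L^{-i})$. So the conditional probability of stopping during a stage is at most $4q\log_2\kappa/(L-1)\le1/2$. The process therefore survives all $m$ stages with probability at least $2^{-m}$.

If it survives, set $N_{t_m+1}=0$ and $b=L^{-m}/\lceil2\sqrt{t_m}\rceil$. For $t_m<t<2t_m$, let $N_{t+1}=N_t+bs_t$, where $s_t$ is a fresh uniform sign if $|N_t|<L^{-m}$ and is zero otherwise. In the last step, at $t=2t_m=Bn$, move to one of $\pm L^{-m}$ while preserving the mean. In all other cases set $s_t=0$.

By Kolmogorov's inequality, the walk reaches $\pm L^{-m}$ before the last step with probability at most $1/4$. Therefore
$$
\mathbb E\sum_ts_t(N_{t+1}-N_t)\ge2^{-m}\cdot\frac34(t_m-1)b\ge\frac{\sqrt{t_m}}{8(2L)^m}=\frac{\sqrt{\Gamma n}}8 ,
$$
which proves (ii).

**Density.** On every path, $\vartheta=\pm L^{-i}$ for some $0\le i\le m$, and $N$ follows the schedule through round $t_i$. Write $W(t)=\sum_{s\le t}w_s$, so that $W(t)=t$ for $t\le n$. We check three further ranges of $t$.

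- *Rounds $n<t\le t_i$.* Every sweep of stages $1,\dots,i$ has a slot at $\vartheta$. Thus $W(t')\ge t'/k$ at each sweep boundary $t'\le t_i$. The sweep following $t'$ has length at most $t'/q$. For $t$ in that sweep, $W(t)\ge t/(k(1+1/q))\ge\rho t$.
- *Rounds $t_i<t\le\kappa t_i$.* If $i\ge1$, stage $i$ has length at least $t_i/2$ and spends a fraction $a/k$ of it at $\vartheta$. Hence $W(t_i)\ge at_i/(2k)$, which is also true for $i=0$. It follows that $W(t)\ge\kappa t_i/k\ge\rho t$.
- *Rounds $t>\kappa t_i$.* These exist only if $i<m$. In that case the process was stopped at $\vartheta$ during stage $i+1$, so all these rounds have weight one.

This proves (i). ∎

*Proof of Theorem 1(a).* Suppose that $n_1$ is a positive multiple of $qk$, that $J\ge1$, and that $2n_1B^J\le T$. Put
$$
n_j=n_1B^{j-1},\qquad
\gamma=\min\left\{\frac{G\sqrt\Gamma}{256\mu},\frac{D\sqrt{n_1}}2\right\},\qquad
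\sigma_j=\frac{\gamma}{\sqrt{n_j}} .
$$
Concatenate $J$ independent martingales from Lemma 3. The $j$th has parameter $n_j$, is scaled by $\sigma_j$, and starts where its predecessor ended. Together they use at most $2n_1B^J$ rounds. In any remaining rounds, keep the martingale constant, with $w_t=1$ and $s_t=0$.

A concatenation of $\rho$-dense sequences is $\rho$-dense. Since $\sum_{i\ge j}\sigma_i\le2\sigma_j$, the resulting martingale $M$ stays in $[-D,D]$.

During the first $n_j$ rounds of block $j$, we have $|M_t-\theta|\le2\sigma_j$. On the other rounds of that block with $w_t=1$, we have $|M_t-\theta|\le2\sigma_{j+1}$. Thus
$$
\sum_tw_t(M_t-\theta)^2\le\sum_{j=1}^J\big(4n_j\sigma_j^2+4Bn_j\sigma_{j+1}^2\big)=8J\gamma^2 .
$$
Lemmas 2 and 3 now give
$$
\mathfrak R_T(\rho)\ge J\left(\frac{G\gamma\sqrt\Gamma}{16}-8\mu\gamma^2\right)
\ge2^{-13}J\min\left\{\frac{G^2\Gamma}\mu,\ GD\sqrt{\Gamma n_1}\right\}. \tag{3}
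$$

It remains to choose $n_1$ and $J$. Let $z=\mu D\sqrt T/(GB)$ and $n_*=(G/\mu D)^2B$. By (2), both intervals used below contain a multiple of $qk$.

- If $z\ge2$, take $n_1\in[n_*,2n_*]$ and $J=1+\lfloor\log_B(z^2/4)\rfloor$. Then $2n_1B^J\le T$, and the minimum in (3) is $G^2\Gamma/\mu$. Moreover, $B^{2J}\ge z^2\ge1+z$.
- If $z<2$, take $n_1\in[T/(4B),T/(2B)]$ and $J=1$. The minimum in (3) is at least $G^2\Gamma z/(2\mu)$.

In both cases,
$$
\mathfrak R_T(\rho)\ge\frac{G^2\Gamma}{2^{14}\mu\log B}\log(1+z).
$$
The theorem follows from (2). ∎

**Remark (Stronger local feedback).** The proof is unchanged if the learner also receives $\nabla\ell_t(x_t)=v_t$. It also extends to a learner that queries within distance $\beta$ of $x_t$ and sees the whole loss on that ball. Our weights are $0$ or $1$. Take $\ell_t(x)=\langle v_t,x-x_t\rangle+\mu\psi_t(\|x-x_t\|)$, where $\psi_t(z)=z^2/2$, except that $\psi_t(z)=\beta z-\beta^2/2$ when $w_t=0$ and $z>\beta$. The feedback again does not involve $w_t$, and the bound decreases by at most $2\mu D\beta T$. For Ye's radius $\beta=\log(eT)/T$, this is $2\mu D\log(eT)$.

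Theorem 1(b) is proved in Appendix B.

### 3.2 Detailed Proofs: The Upper Bound

The main ingredient is the following inequality. It says that a dense set of rounds, even one selected in hindsight, retains a fixed share of the expected squared error of a martingale.

**Lemma 4 (Martingale inequality).** For each $\rho\in(0,1]$ there is a number $H$, with $1/\rho\le H\le C^{1/\rho}P_\rho$, such that the following holds. For every bounded martingale $M_1,\dots,M_{T+1}=\theta$ in $\mathbb R^d$ and every random $\rho$-dense sequence $w$, not necessarily adapted,
$$
\mathbb E\sum_{t=1}^T\|M_t-\theta\|^2\le H\,\mathbb E\sum_{t=1}^Tw_t\|M_t-\theta\|^2 .
$$

*Proof.* By summing over coordinates, we may assume $d=1$. Denote the filtration by $(\mathcal G_t)$. The following parameters are local to this proof:
$$
k=\max\{2,\lceil1/\rho\rceil\},\quad m=\lceil\sqrt k\rceil,\quad p=\lceil k/2\rceil+2m,\quad B=(2k)^{p+2},\quad \Lambda=64(64B)^{1/m}.
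$$
The sequence $w$ is $(1/k)$-dense, and $V_t=\mathbb E(M_t-\theta)^2$ is nonincreasing in $t$. Fix an integer $n\ge1$ with $Bn\le T$, and define $f\ge0$ by
$$
f^2=\frac1n\sum_{n<t\le Bn}w_t(M_t-\theta)^2 .
$$
Steps 1–3 show that
$$
V_{Bn}\le\frac{V_n}{2B}+306\Lambda^3\,\mathbb Ef^2. \tag{4}
$$
Call a round $t\in(n,Bn]$ *accurate* if $|M_t-\theta|\le f$. By the definition of $f$, the inaccurate rounds have total weight less than $n$.

**Step 1: a short list of candidates.** The interval $(n,4k^2n]$ has weight at least $(4k-1)n$. It therefore contains at least $N=(4k-2)n$ accurate rounds.

Sort its $(k+\frac12)N$ values $M_t$. The accurate values occupy consecutive ranks, so one of these ranks is a multiple of $N$. Let $Y_0$ be the set of values at ranks $N,2N,\dots,kN$. This set is $\mathcal G_{4k^2n}$-measurable, has at most $k$ elements, and contains a point $y^*$ with $|y^*-\theta|\le f$. By Doob's $L^2$ inequality, its diameter $\Delta_0$ satisfies
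$$
\mathbb E\Delta_0^2\le4\,\mathbb E\max_{t\ge n}(M_t-M_n)^2\le16V_n .
$$

**Step 2: removing candidates.** For $1\le i\le p$, define the window $I_i=((2k)^{i+1}n,(2k)^{i+2}n]$. Its weight is at least $(2k)^{i+1}n$, so it contains an accurate round. Define recursively
$$
Y_i=\Big\{y\in Y_{i-1}:\ \min_{t\in I_i}|M_t-y|\le\Delta_{i-1}/\Lambda\Big\},\qquad \Delta_i=\operatorname{diam}Y_i .
$$
If this set is empty, take $Y_i=\{\min Y_{i-1}\}$ instead.

If $y^*$ is removed at step $i$, the accurate round in $I_i$ shows that $\Delta_{i-1}<2\Lambda f$. Every point of $Y_{i-1}$ is then within $3\Lambda f$ of $\theta$. So, whether or not $y^*$ is removed,
$$
\operatorname{dist}(\theta,Y_i)\le F:=3\Lambda f\qquad\text{for all }i. \tag{5}
$$

Call $t\in I_i$ a *contact* if $\Delta_{i-1}>0$ and $M_t$ is within $\Delta_{i-1}/\Lambda$ of $\min Y_{i-1}$ or $\max Y_{i-1}$. Let $i_1$ be the first index in $[1,p-1]$ whose window has a contact. Let $i_{j+1}$ be the first such index in $[i_j+2,p-1]$. Missing indices equal $\infty$. The first contact $\tau_j$ in $I_{i_j}$ is a stopping time.

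If $\Delta_p>0$, every window without a contact removes two candidates. At least $p-1-k/2\ge2m-1$ of the first $p-1$ windows then have contacts. Consequently,
$$
\Delta_p>0\quad\Longrightarrow\quad i_m<\infty. \tag{6}
$$

**Step 3: each contact shrinks the list.** Work on the event $\tau=\tau_j<\infty$. Write $i=i_j$, $\Delta=\Delta_{i-1}$ and $\mathbb E_\tau=\mathbb E[\,\cdot\mid\mathcal G_\tau]$. By symmetry, suppose that the contact is with $\min Y_{i-1}$. Then (5) gives $\theta\ge M_\tau-\Delta/\Lambda-F$. Since $\mathbb E_\tau\theta=M_\tau$,
$$
\mathbb E_\tau|\theta-M_\tau|=2\,\mathbb E_\tau(M_\tau-\theta)_+\le\frac{2\Delta}\Lambda+2\,\mathbb E_\tau F .
$$
Let $X=\max_{t\ge\tau}|M_t-M_\tau|$. Doob's weak maximal inequality gives
$$
\mathbb E_\tau\min\{\Delta,2X\}^2=\int_0^\Delta2s\,\mathbb P_\tau(2X>s)\,ds
\le4\Delta\,\mathbb E_\tau|\theta-M_\tau|
\le\frac{12\Delta^2}\Lambda+4\Lambda\,\mathbb E_\tau F^2 .
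$$
The window $I_{i+1}$ comes after $\tau$, so $\Delta_{i+1}\le\min\{\Delta,2X\}+2\Delta/\Lambda$. Hence
$$
\mathbb E_\tau\Delta_{i+1}^2\le\frac{32}\Lambda\Delta^2+8\Lambda\,\mathbb E_\tau F^2 .
$$

Put $a_0=\mathbb E\Delta_0^2$ and $a_j=\mathbb E[\Delta_{i_j+1}^2;\,i_j<\infty]$. The diameters are nonincreasing and $i_{j+1}-1\ge i_j+1$. Therefore $a_j\le(32/\Lambda)a_{j-1}+8\Lambda\mathbb EF^2$. By (6) and the choice of $\Lambda$,
$$
\mathbb E\Delta_p^2\le a_m\le\frac{16V_n}{64B}+16\Lambda\,\mathbb EF^2 .
$$
The point $\min Y_p$ is $\mathcal G_{Bn}$-measurable and lies within $\Delta_p+F$ of $\theta$. The conditional mean minimizes squared error, so $V_{Bn}\le2\mathbb E\Delta_p^2+2\mathbb EF^2$. This proves (4).

**Step 4: summation.** Let $V=\sum_{t\le T}V_t$ and $Q=\mathbb E\sum_tw_t(M_t-\theta)^2$. We have $V_1\le kQ$ because $w_1\ge1/k$. Also, $\sum_{t/B\le n<t}1/n\le1+\log B$ for each $t$. By monotonicity and (4),
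$$
V\le BV_1+B\sum_{n\le T/B}V_{Bn}\le BkQ+\frac V2+306B\Lambda^3(1+\log B)\,Q .
$$
Thus we may take $H=2Bk+612B\Lambda^3(1+\log B)$. Since $\log B=\frac k2\log k+O(k)$ and $\log\Lambda=O(k)$, we have $H\le C^{1/\rho}P_\rho$. ∎

The learner's iterates need not form a martingale. A standard duality argument gives a version of Lemma 4 that holds for every sequence.

**Lemma 5.** There are continuous maps $h_t:\mathcal X^t\to\mathbb R^d$ such that, for all $x_1,\dots,x_T,x\in\mathcal X$ and all $\rho$-dense $w$,
$$
\sum_t\|x_t-x\|^2\le H\sum_tw_t\|x_t-x\|^2+\sum_t\langle h_t(x_1,\dots,x_t),x_t-x\rangle+D^2 .
$$

*Proof.* On $\mathcal X^{T+1}$, define the continuous function
$$
\Phi=H\min_{w\ \rho\text{-dense}}\sum_tw_t\|x_t-x\|^2-\sum_t\|x_t-x\|^2 .
$$
The minimum is attained at a vertex of a polytope, so a minimizer can be chosen measurably. For a probability measure $\lambda$ on $\mathcal X^{T+1}$ and a tuple $h$ of continuous maps, let
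$$
U(\lambda,h)=\mathbb E_\lambda\Big[\Phi+\sum_t\langle h_t(x_1,\dots,x_t),x_t-x\rangle\Big].
$$
We have $\sup_hU(\lambda,h)=\infty$ unless $\mathbb E_\lambda[x\mid x_1,\dots,x_t]=x_t$ for all $t$. In that case $(x_1,\dots,x_T,x)$ is a martingale, and Lemma 4 gives $U(\lambda,h)\ge0$.

The function $U$ is affine and continuous in each argument, and the probability measures form a weakly compact convex set. Sion's minimax theorem therefore gives $\sup_h\min_\lambda U(\lambda,h)\ge0$. Choose $h$ with $\min_\lambda U(\lambda,h)\ge-D^2$ and apply this to point masses. ∎

We now define the learner. Let $\nu=\mu/(4H)$, and let $n_0$ be the least power of two with $n_0\ge\log(12/\delta)$. Write $\Pi_A$ for projection onto $\mathcal X$ in the norm $\|\cdot\|_{A^{-1}}$, and abbreviate $h_t=h_t(x_1,\dots,x_t)$.

> **Algorithm 1: Corrected two-point gradient descent**
>
> For $t\le\min\{n_0,T\}$, play a solution $x_t\in\mathcal X$ of $x_t=\Pi_I(x_t-h_t)$.
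>
> For each $n\in\{n_0,2n_0,4n_0,\dots\}$ with $n<T$, run the following epoch.
>
> 1. Let $c_n$ be the average of $x_s$ over $s\in(n/2,n]$. For $s\le n$, let $e_s=(x_s-c_n)/\|x_s-c_n\|$, with $e_s=0$ if $x_s=c_n$.
> 2. Set $y_{n+1}=c_n$ and $A_n=\dfrac{16}{\rho\mu n}\Big(I+\dfrac{4H}n\sum_{s\le n}e_se_s^\top\Big)$.
> 3. For $t\in(n,\min\{2n,T\}]$, play a solution of $x_t=\Pi_{A_n}(y_t-\nu A_nh_t)$. Form $g_t$ and set $y_{t+1}=x_t-A_ng_t$.

Both equations for $x_t$ have solutions by Brouwer's theorem. Taking the lexicographically smallest solution makes the algorithm measurable.

The matrix $A_n$ permits large steps only along the directions of earlier iterates. This is why $H$ is added to $d$ in the final bound. The next lemma shows that these directions suffice.

**Lemma 6.** For every $x\in\mathcal X$ and every $\rho$-dense $w$,
$$
\sum_n\|x-c_n\|_{A_n^{-1}}^2\le\frac\mu4\sum_tw_t\|x_t-x\|^2+\frac\nu2\sum_t\|x_t-x\|^2 ,
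$$
where $n$ ranges over the epochs.

*Proof.* Let $w_s^{(n)}$ be the length of the real interval $\big(\sum_{j<s}w_j,\sum_{j\le s}w_j\big]\cap(\rho n/2,\rho n]$. By density, these numbers vanish for $s>n$ and sum over $s$ to $W=\rho n/2$. Also, $\sum_nw_s^{(n)}\le w_s$.

Fix $n$. Set $\bar x=W^{-1}\sum_sw_s^{(n)}x_s$ and $q_n=\sum_sw_s^{(n)}\|x_s-x\|^2$. Then
$$
x-c_n=(x-\bar x)+\sum_s\beta_se_s,\qquad \beta_s=\frac{w_s^{(n)}\|x_s-c_n\|}W .
$$
By convexity and $w_s^{(n)}\le1$,
$$
\|x-\bar x\|^2\le\frac{q_n}W,\qquad \sum_s\beta_s^2\le\frac{2q_n+2W\|x-c_n\|^2}{W^2}.
$$
We can write $A_n=UU^\top$, where $U=[\sqrt aI,\sqrt be_1,\dots,\sqrt be_n]$, $a=8/(\mu W)$ and $b=8/(\nu nW)$. Since $\|Uz\|_{A_n^{-1}}\le\|z\|$ for every $z$,
$$
\|x-c_n\|^2_{A_n^{-1}}\le\frac{\|x-\bar x\|^2}a+\frac{\sum_s\beta_s^2}b
\le\Big(\frac\mu8+\frac\nu{2\rho}\Big)q_n+\frac{\nu n}4\|x-c_n\|^2 .
$$
Now use $\nu\le\rho\mu/4$ and $\frac n2\|x-c_n\|^2\le\sum_{n/2<s\le n}\|x_s-x\|^2$, and sum over the epochs. ∎

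*Proof of Theorem 2.* We may take $D=\max_{x\in\mathcal K}\|x\|$. The first loss is $\rho\mu$-strongly convex and $G$-Lipschitz, so $G\|x\|\ge\ell_1(x)-\ell_1(0)\ge-G\|x\|+\rho\mu\|x\|^2/2$ on $\mathcal K$. Hence
$$
D\le\frac{4G}{\rho\mu},\qquad \nu D\le G. \tag{7}
$$

Fix $x\in\mathcal X$. For $t\le n_0$, the fixed-point equation gives $\langle h_t,x_t-x\rangle\le0$. Thus $\langle\nabla\hat\ell_t(x_t)+\nu h_t,x_t-x\rangle\le2GD$ in these rounds.

Now consider one epoch, and write $A=A_n$. The optimality condition for the projection and the definition of $y_{t+1}$ give
$$
\begin{aligned}
\langle\nu h_t,x_t-x\rangle&\le\tfrac12\|y_t-x\|_{A^{-1}}^2-\tfrac12\|x_t-x\|_{A^{-1}}^2,\\
\langle g_t,x_t-x\rangle&=\tfrac12\|x_t-x\|_{A^{-1}}^2-\tfrac12\|y_{t+1}-x\|_{A^{-1}}^2+\tfrac12\|g_t\|_A^2 .
\end{aligned}
$$
Summing over the epoch, we obtain a bound that does not depend on the size of $h_t$:
$$
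\sum_t\langle g_t+\nu h_t,x_t-x\rangle\le\tfrac12\|x-c_n\|_{A^{-1}}^2+\tfrac12\sum_t\|g_t\|_A^2. \tag{8}
$$

To control the noise $\zeta_t=\nabla\hat\ell_t(x_t)-g_t$ for all comparators at once, define within the epoch
$$
z_{n+1}=c_n,\qquad \tilde g_t=\zeta_t+\nu(z_t-x_t),\qquad z_{t+1}=\Pi_A(z_t-A\tilde g_t).
$$
These points are used only in the analysis, and $z_t$ is $\mathcal F_{t-1}$-measurable. The projected gradient inequality gives
$$
\sum_t\langle\tilde g_t,z_t-x\rangle\le\tfrac12\|x-c_n\|^2_{A^{-1}}+\tfrac12\sum_t\|\tilde g_t\|_A^2 .
$$
Since $2\langle z_t-x_t,z_t-x\rangle\ge\|z_t-x_t\|^2-\|x_t-x\|^2$, it follows that
$$
\begin{aligned}
\sum_t\langle\zeta_t,x_t-x\rangle\le{}&\tfrac12\|x-c_n\|_{A^{-1}}^2+\frac\nu2\sum_t\|x_t-x\|^2\\
&+\sum_t\Big[\tfrac12\|\tilde g_t\|_A^2+\langle\zeta_t,x_t-z_t\rangle-\frac\nu2\|x_t-z_t\|^2\Big].
\end{aligned}\tag{9}
$$

Let $A(t)$ be the matrix used in round $t$, and define
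$$
\mathcal E=\sum_{n_0<t\le T}\Big[\tfrac12\|g_t\|^2_{A(t)}+\tfrac12\|\tilde g_t\|^2_{A(t)}+\langle\zeta_t,x_t-z_t\rangle-\frac\nu2\|x_t-z_t\|^2\Big].
$$
This quantity does not depend on $x$. Add (8) and (9) over all epochs, include the initial rounds, and apply Lemma 6:
$$
\sum_{t=1}^T\langle\nabla\hat\ell_t(x_t)+\nu h_t,x_t-x\rangle\le\nu\sum_t\|x_t-x\|^2+\frac\mu4\sum_tw_t\|x_t-x\|^2+\mathcal E+2GDn_0 .
$$
Bound the first sum on the right by Lemma 5. The terms containing $h_t$ cancel, and $\nu H=\mu/4$. Thus
$$
\sum_{t=1}^T\Big[\langle\nabla\hat\ell_t(x_t),x_t-x\rangle-\frac{\mu w_t}2\|x_t-x\|^2\Big]\le\mathcal E+2GDn_0+\nu D^2 .
$$
By strong convexity, the left side is at least $\sum_t(\hat\ell_t(x_t)-\hat\ell_t(x))$. This holds on every path and for every $x\in\mathcal X$.

Lemma 8 in Appendix A shows that, with probability at least $1-\delta$,
$$
\mathcal E\le\frac{CG^2(d+H)}{\rho\mu}\log\frac{eT}\delta .
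$$
The theorem follows from Lemma 1, (7) and $H/\rho\le C^{1/\rho}P_\rho$. ∎

## 4 Conclusion

Logarithmic high-probability regret with two-point feedback does not require curvature in every round, nor knowledge of which rounds have it. Any fixed fraction $\rho$ of every initial segment suffices. The price is an additive term $\rho^{-(1+o(1))/(2\rho)}$ in the coefficient of $\log T$, and no learner in this protocol can avoid it.

Our two bounds on this term still differ by a factor $(\log(1/\rho))^{O(1/\rho)}$. The learner uses a minimax theorem and fixed points, and we make no claim of computational efficiency. The lower bound uses the fact that the adversary sees $x_t$ and that the queries are symmetric or local. It does not cover randomized learners facing an oblivious adversary, or arbitrary pairs of distant queries.

## Appendix A: Useful Lemmas

We use concentration on the sphere in the following form (Ledoux, 2001). If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $\phi$ is $L$-Lipschitz, then $\|\phi(u)-\mathbb E\phi(u)\|_{L^p}\le CL\sqrt{p/d}$ for all $p\ge1$. Shamir (2017) and Ye (2026) apply this concentration to the Euclidean norm of $g_t$.

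**Lemma 7.** There is an absolute constant $C_1\ge1$ with the following property. For every nonzero $\mathcal F_{t-1}$-measurable matrix $A\succeq0$ and each $v\in\{g_t,\zeta_t,\tilde g_t\}$,
$$
\mathbb E\left[\exp\left(\frac{\|v\|_A}{C_1G\sqrt{\operatorname{tr}A}}\right)\,\middle|\,\mathcal F_{t-1}\right]\le2 .
$$

*Proof.* Condition on $\mathcal F_{t-1}$. We have $g_t=d\,\phi(u_t)u_t$ with $\phi$ odd and $G$-Lipschitz, so $\|\phi(u_t)\|_{L^{2p}}\le CG\sqrt{p/d}$. The function $u\mapsto\|u\|_A$ is $\sqrt{\operatorname{tr}A}$-Lipschitz and has mean at most $\sqrt{\operatorname{tr}A/d}$. Its $L^{2p}$ norm is therefore at most $C\sqrt{p\operatorname{tr}A/d}$.

By Cauchy–Schwarz, $\|g_t\|_A$ has $L^p$ norm at most $CpG\sqrt{\operatorname{tr}A}$. By (7), $\zeta_t$ and $\tilde g_t$ differ from $-g_t$ by vectors of norm at most $3G$, so they satisfy a bound of the same form. Expanding the exponential completes the proof. ∎

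**Lemma 8.** With probability at least $1-\delta$, $\ \mathcal E\le CG^2(d+H)(\rho\mu)^{-1}\log(eT/\delta)$.

*Proof.* We first bound the squared norms. Let $X_t=\|g_t\|_{A(t)}/(C_1G\sqrt{\operatorname{tr}A(t)})$. Since $\operatorname{tr}A(t)\le32(d+4H)/(\rho\mu t)$, it suffices to bound $\sum_{t>n_0}X_t^2/t$.

By Lemma 7, the probability that $X_t>t$ for some $t>n_0$ is at most $\sum_{t>n_0}2e^{-t}\le\delta/6$. Put $Y_t=X_t^2\mathbf 1\{X_t\le t\}/t$, so that $Y_t\le X_t$. Using $x^2\le3e^{x/2}$ for $x\ge0$,
$$
\mathbb E[e^{Y_t/2}\mid\mathcal F_{t-1}]\le1+\frac1{2t}\mathbb E[X_t^2e^{X_t/2}\mid\mathcal F_{t-1}]\le1+\frac3t .
$$
Markov's inequality gives $\sum_{t>n_0}Y_t\le6\log T+2\log(6/\delta)$, except with probability $\delta/6$. The same argument applies to $\tilde g_t$.

For the remaining terms, note that $\mathbb EX=0$ and $\mathbb Ee^{|X|}\le2$ imply $\mathbb Ee^{sX}\le e^{s^2}$ for $|s|\le1$. Apply Lemma 7 to $\zeta_t$ with $A=(x_t-z_t)(x_t-z_t)^\top$; the case $x_t=z_t$ is trivial. Take $\lambda=\nu/(2C_1^2G^2)$. By (7), $\lambda C_1G\|x_t-z_t\|\le1$, and therefore
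$$
\mathbb E\left[\exp\left(\lambda\langle\zeta_t,x_t-z_t\rangle-\frac{\lambda\nu}2\|x_t-z_t\|^2\right)\,\middle|\,\mathcal F_{t-1}\right]\le1 .
$$
Except with probability $\delta/3$, these terms sum to at most $\lambda^{-1}\log(3/\delta)=8C_1^2G^2H\mu^{-1}\log(3/\delta)$. A union bound finishes the proof. ∎

## Appendix B: Proof of the Dimension Lower Bound

*Proof of Theorem 1(b).* We use the van Trees argument (Gill and Levit, 1995). The density $\phi_a(z)=a^{-1}\cos^2(\pi z/(2a))\mathbf 1\{|z|\le a\}$ is continuously differentiable and has Fisher information $\pi^2/a^2$.

Draw the coordinates of $\theta$ independently from $\phi_{D/\sqrt d}$, and those of $\xi_1,\dots,\xi_T$ independently from $\phi_{G/(2\sqrt d)}$. With $\lambda=\rho\mu$, play
$$
\ell_t(x)=\langle\lambda(x_t-\theta)-\xi_t,\,x-x_t\rangle+\frac\lambda2\|x-x_t\|^2 .
$$
The gradient $\lambda(x-\theta)-\xi_t$ has norm at most $G$, so Assumption 1 holds with $w_t=\rho$. The expected regret of round $t$ against $\theta$ is at least $\frac\lambda2\mathbb E\|x_t-\theta\|^2$.

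Fix the learner's seed. Given the past, the feedback of round $t$ is equivalent to the scalar $\langle\lambda\theta+\xi_t,u_t\rangle$. For a unit vector $u$, the variable $\langle\xi_t,u\rangle$ has a continuously differentiable density with compact support. Its Fisher information is at most $4\pi^2d/G^2$, by Stam's inequality $1/I(X+Y)\ge1/I(X)+1/I(Y)$ for independent $X,Y$.

Let $S_t$ be the gradient in $\theta$ of the joint log-density of $\theta$ and the first $t-1$ observations. It is a sum of orthogonal score terms, so
$$
\mathbb E\|S_t\|^2\le\frac{\pi^2d^2}{D^2}+\frac{4\pi^2d\lambda^2(t-1)}{G^2}.
$$
Integration by parts gives $\mathbb E\langle S_t,x_t-\theta\rangle=d$. By Cauchy–Schwarz, $\mathbb E\|x_t-\theta\|^2\ge d^2/\mathbb E\|S_t\|^2$. Hence
$$
\mathbb ER_T(\theta)\ge\frac{\lambda d}{2\pi^2}\int_0^T\frac{ds}{d/D^2+4\lambda^2s/G^2}
=\frac{dG^2}{8\pi^2\lambda}\log\left(1+\frac{4\lambda^2D^2T}{dG^2}\right).
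$$
Conditioning on a suitable value of $\theta$ completes the proof. ∎
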